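\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\sq}{\sigma_{\mathrm q}}

\begin{document}
\title{\bf Optimal information rate of secret sharing on trees with quantum shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Csirmaz and Tardos proved that the optimal load of a perfect secret sharing
scheme on a tree is $2-1/c$, where $c$ is the maximum size of a core. We ask
what becomes of this value when the secret stays classical but the shares may
be entangled quantum systems, and we answer the question for every tree. The
optimal number of qubits per secret bit is the maximum of
$(|X|-1+\beta(X)/2)/|X|$ over the subtrees $X$, where $\beta(X)$ counts the
edges leaving $X$, at most two at each vertex. This is less than $2-1/c$
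unless all vertices of some largest core have at least two neighbors outside
it. The values that occur are exactly $1/2$, the discrete series
$1,5/4,4/3,11/8,\dots$, and all rationals in $[3/2,2)$. We also show that a
connected graph on at least three vertices has optimal quantum load $1$ if it
is a path, a cycle or complete multipartite, and at least $5/4$ otherwise.

\medskip
\noindent{\bf Keywords. } Secret sharing scheme; quantum shares; information
rate; tree; superdense coding; entropy method.

\noindent{\bf AMS classification numbers. } 94A62, 81P94, 94A17, 05C05, 05C85
\end{abstract}

\section{Introduction}\label{sec:intro}

A secret sharing scheme on a graph $G$ hands a share of a random secret $\xi$
to every vertex. The two ends of any edge must be able to compute $\xi$, and
an independent set of vertices must learn nothing about it. The {\em load} of
the scheme is the largest entropy of a share divided by $H(\xi)$. The infimum
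of the loads is the {\em information complexity} $\sigma(G)$, and its
reciprocal is the information rate. All our graphs are finite and connected
and have at least one edge.

Here the secret remains classical, with finitely many values and $H(\xi)>0$,
but the shares are quantum systems. A {\em quantum scheme} on $G$ assigns a
finite dimensional Hilbert space to each vertex, and to each value $s$ of the
secret a density operator $\rho_s$ on the tensor product of these spaces.
Write $\rho_s^A$ for the reduced state on the vertex set $A$. If $A$ contains
an edge, the states $\rho_s^A$ must have pairwise orthogonal supports, so that
a joint measurement reveals $s$. If $A$ is independent, $\rho_s^A$ must not
depend on $s$. The load is defined as before, using von Neumann entropy, and
we call the infimum $\sq(G)$ of the loads the {\em quantum complexity} of $G$.
A share of $q$ qubits has entropy at most $q$. Our lower bounds hold for the
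entropy and our constructions count qubits, so the results are the same under
both measures. A classical bit counts as one qubit.

Three classical results form the background. Complete multipartite graphs have
$\sigma=1$, and all other graphs have $\sigma\ge3/2$ \cite{BD,BSSV}. Graphs of
maximum degree $d$ have $\sigma\le(d+1)/2$ \cite{stinson}, and this is sharp
\cite{BSDV,CL}. Finally, Csirmaz and Tardos \cite{CT} settled the case of
trees. They call a subtree a {\em core} if each of its vertices has a neighbor
outside it, and they prove $\sigma=2-1/c$, where $c$ is the maximum number of
vertices in a core.

Quantum shares for classical secrets go back to \cite{HBB,KKI}. Gottesman
\cite{gottesman} observed that superdense coding \cite{BW} shares two bits
between two participants with one qubit each. He proved that no relevant share
can be shorter than half of the secret, and he reached this bound for a range
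of threshold structures. Schemes from quantum codes were studied in
\cite{SK,matsumoto}. Entropy lower bounds are known for {\em quantum} secrets
\cite{imai,sarvepalli}, but such secrets cannot be shared on a graph with two
disjoint edges \cite{CGL}. As far as we know, it has not been asked whether
entanglement can beat the value $2-1/c$ on trees, or what replaces it. We
answer this question, and also give quantum counterparts of the other two
classical results.

The role of the cores is taken over by the following quantity.

\begin{definition}\label{def:demand}\rm
Let the nonempty vertex set $X$ induce a connected subgraph of $G$. A
{\em fringe} of $X$ is an independent set, disjoint from $X$, that can be
ordered as $y_1,\dots,y_m$ so that each $y_i$ has a neighbor in $X$ adjacent
to none of $y_1,\dots,y_{i-1}$. Let $\beta(X)$ be the largest total size of
two disjoint, possibly empty, fringes of $X$. The {\em demand} of $X$ is
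$$w(X)=|X|-1+\beta(X)/2,$$
and $\mu(G)$ is the maximum of $w(X)/|X|$ over all such $X$.
\end{definition}

\noindent
In a tree the outside neighbors of a subtree $X$ form an independent set, and
each has a single neighbor in $X$. So if $d_X(x)$ is the number of neighbors
of $x$ outside $X$, then
$$\beta(X)=\sum_{x\in X}\min(2,d_X(x)).$$

\begin{theorem}\label{thm:general}
Every graph $G$ of maximum degree $d$ satisfies
$$\mu(G)\le\sq(G)\le d/2.$$
For each $d\ge1$ the upper bound is attained by some graph.
\end{theorem}

\begin{theorem}\label{thm:gap}
Let $G$ be a connected graph on at least three vertices. If $G$ is a path, a
cycle or a complete multipartite graph, then $\sq(G)=1$. Otherwise
$\sq(G)\ge5/4$.
\end{theorem}

Both inequalities of Theorem~\ref{thm:general} can be strict. Let $\Delta$ be
the triangle with a pendant edge, the example used for the same purpose in
\cite{CT}. It has $\mu(\Delta)=1$ and $d/2=3/2$, and we shall see that
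$\sq(\Delta)=5/4$. Our main result says that on trees the lower bound is
exact. In fact the demands determine which combinations of share sizes are
possible.

\begin{theorem}\label{thm:tree}
Let $T$ be a tree on $n\ge2$ vertices. Then
$$\sq(T)=\mu(T).$$
More precisely, let $k>0$ be even and let $q_v$ be a nonnegative integer for
each vertex $v$. A uniform $k$-bit secret can be shared on $T$ with at most
$q_v$ qubits at each $v$ if and only if
\begin{equation}\label{eq:region}
\sum_{v\in X}q_v\ge k\,w(X)\quad\text{for every subtree }X.
\end{equation}
The optimal load is attained with a secret of at most $2n$ bits, and it can be
computed with $O(n\log n)$ arithmetic operations.
\end{theorem}

The optimal schemes use only one-time pads and Bell pairs. The formula also
tells us when entanglement helps, and it takes many more values than the
classical one.

\begin{theorem}\label{thm:values}
{\rm(i)} Let $T$ be a tree on at least two vertices with maximum core size
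$c$. Then
$$3/2-1/c\le\sq(T)\le2-1/c.$$
The second inequality is an equality if and only if $T$ has a core of size $c$
in which every vertex has at least two outside neighbors.

{\rm(ii)} The set of quantum complexities of such trees is
$$\Big\{\frac12\Big\}\cup\Big\{\frac32-\frac1{2m}:m=1,2,\dots\Big\}
\cup\Big(\mathbb Q\cap\Big[\frac32,2\Big)\Big).$$
\end{theorem}

Section~\ref{sec:general} contains the proofs of Theorems \ref{thm:general}
and~\ref{thm:gap}. The optimal schemes on trees are built in
Section~\ref{sec:trees}, and Theorem~\ref{thm:values} is proved in
Section~\ref{sec:values}. The algorithm promised in Theorem~\ref{thm:tree} is
given in Section~\ref{sec:alg}.

\section{Quantum complexity of general graphs}\label{sec:general}

We adapt the entropy method of \cite{capocelli} in the form used in \cite{CT}.
Fix a quantum scheme on $G$, write $S$ for von Neumann entropy, and put
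$$g(A)=\frac1{H(\xi)}\sum_s\Pr(\xi=s)\,S(\rho_s^A).$$
We write unions by juxtaposition and omit the braces of singletons. A single
vertex is independent, so the load is $\max_vg(v)$. For disjoint $A,B,C$ let
$$I(A;B|C)=g(AC)+g(BC)-g(ABC)-g(C),$$
where $C$ is omitted if empty. The chain rule
$I(A;BB'|C)=I(A;B|C)+I(A;B'|BC)$ is an identity. The function $g$ need not be
monotone, but for disjoint arguments it satisfies the following.
\begin{itemize}
\item[(a)] $I(A;B|C)\ge0$. Hence $I(A;B|C)$ does not decrease when $A$ or $B$
grows.
\item[(b)] $I(A;B)+I(A;C)\le2g(A)$.
\item[(c)] $I(u;v|C)\ge1$ if $uv$ is an edge and both $uC$ and $vC$ are
independent.
\end{itemize}
Property (a) is strong subadditivity \cite{LR}, averaged over $s$. Property
(b) is a rearrangement of weak monotonicity, $g(B)+g(C)\le g(AB)+g(AC)$, also
from \cite{LR}. For (c), let $f(A)$ be the entropy of the mixture
$\sum_s\Pr(\xi=s)\rho_s^A$ divided by $H(\xi)$. If $A$ is independent, the
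states being mixed are equal, and $f(A)=g(A)$. Otherwise they are orthogonal,
and $f(A)=g(A)+1$. Strong subadditivity gives
$f(uC)+f(vC)\ge f(uvC)+f(C)$, which is (c).

The first part of the next lemma is the independent sequence argument of
\cite{BSDV}; compare \cite[Lemma 3]{CL}. Classically it is combined with
$I(X;Y)\le g(X)$. Entangled states violate this inequality, and we use (b) in
its place. This is why two fringes appear.

\begin{lemma}\label{lem:lower}
Let $X$ induce a connected subgraph. Then $I(X;Y)\ge|Y|$ for every fringe $Y$
of $X$. Moreover,
$$g(X)\ge\beta(X)/2\quad\text{and}\quad\sum_{v\in X}g(v)\ge w(X).$$
\end{lemma}
\begin{IEEEproof}
Order $Y$ as in Definition~\ref{def:demand}, and let $x_i\in X$ be the
neighbor of $y_i$ provided there. By the chain rule, (a) and (c),
$$I(X;Y)\ge\sum_iI(x_i;y_i|y_1\dots y_{i-1})\ge|Y|.$$
Applying (b) to $X$ and two disjoint fringes gives $2g(X)\ge\beta(X)$. Next
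list $X$ as $v_1,v_2,\dots$ so that every vertex but the first is adjacent to
an earlier one. By (a) and (c),
$$\sum_{v\in X}g(v)-g(X)=\sum_{i\ge2}I(v_i;v_1\dots v_{i-1})\ge|X|-1.$$
Adding the bound on $g(X)$ finishes the proof.
\end{IEEEproof}

If every $\rho_s$ is a mixture of product states, then $g$ is monotone
\cite{NK}. In that case one fringe gives $g(X)\ge I(X;Y)\ge|Y|$, and on a tree
we recover the bound $2-1/c$. Any improvement therefore needs entanglement.

For upper bounds we combine the classical star schemes \cite{stinson} with
Gottesman's two-party scheme. A {\em $k$-allocation} assigns a nonnegative
integer $a(v,u)$ to each ordered pair of adjacent vertices so that
$a(v,u)+a(u,v)=k$. With $N(v)$ denoting the set of neighbors of $v$, the
{\em cost} of $v$ is
$$\sum_{u\in N(v)}a(v,u)+\max\Big(0,\;k-2\min_{u\in N(v)}a(v,u)\Big).$$

\begin{lemma}\label{lem:scheme}
For every $k$-allocation there is a quantum scheme for a $k$-bit secret in
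which the number of qubits of each vertex equals its cost.
\end{lemma}
\begin{IEEEproof}
Each vertex $v$ receives an independent uniform bit string $r_v$ whose length
is the second term of its cost. Name the ends of each edge $v$ and $u$ so that
$a=a(v,u)\le k/2$. Give $u$ the bitwise sum of the first $k-2a$ bits of the
secret and the first $k-2a$ bits of $r_v$. Split the other $2a$ bits of the
secret into pairs, and encode each pair as one of the four Bell states
$(|00\rangle\pm|11\rangle)/\sqrt2$, $(|01\rangle\pm|10\rangle)/\sqrt2$. One
qubit of each Bell pair goes to $v$, the other to $u$. For this edge $v$
receives $a$ qubits and $u$ receives $k-a$, so the sizes are as claimed. The
Bell states are orthogonal, so $u$ and $v$ can recover the whole secret.

For a fixed secret the state is a tensor product. Its factors are the Bell
pairs and, for each $v$, a classical block consisting of $r_v$ and the strings
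masked with it. An independent set holds at most one qubit of a Bell pair, and
this qubit is maximally mixed. From the block of $v$ it holds either $r_v$
alone or masked strings only, and the latter are prefixes of a single uniform
string. Thus its part of each factor does not depend on the secret.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
The lower bound follows from Lemma~\ref{lem:lower}. The upper bound follows
from Lemma~\ref{lem:scheme} with $k=2$ and all values equal to $1$. For
$d=1,2$ the two bounds agree on the path with $d$ edges.

For $d\ge3$ we use a variant of the recursive graphs of \cite{dijk,BSDV,CL}.
We define connected $i$-regular bipartite graphs $H_i$, starting with a single
edge $H_1$. Take three copies of $H_i$ on vertex sets $X_j=P_jQ_j$, $j=1,2,3$,
with color classes $P_j,Q_j$ of size $m$. To get $H_{i+1}$, add perfect
matchings from $Q_1$ to $P_2$, from $Q_2$ to $P_3$ and from $Q_3$ to $P_1$. We
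claim that whenever $X$ induces $H_i$ in $G$,
$$\sum_{v\in X}g(v)-g(X)\ge i|X|/2.$$
For $i=1$ this is (c). In $H_{i+1}$, on $X=X_1X_2X_3$, the set $P_2$ is a
fringe of $X_1$ and $P_1Q_2$ is a fringe of $X_3$. By Lemma~\ref{lem:lower}
and (a),
$$\sum_jg(X_j)-g(X)=I(X_1;X_2)+I(X_3;X_1X_2)\ge3m.$$
As $3m=|X|/2$, the claim follows by induction.

Now attach two new leaves to every vertex of $H_{d-2}$. The resulting graph
has maximum degree $d$, and the set $X$ of old vertices has
$g(X)\ge\beta(X)/2=|X|$. Hence $\sum_{v\in X}g(v)\ge d|X|/2$.
\end{IEEEproof}

\begin{lemma}\label{lem:paw}
$\sq(\Delta)=5/4$.
\end{lemma}
\begin{IEEEproof}
Let $u,v,y$ be the triangle and let the leaf $z$ be attached to $u$. By (b),
the chain rule and (c),
\begin{align*}
2g(v)&\ge I(v;u)+I(v;z)+I(v;y|z)\ge2+I(v;z),\\
2g(u)&\ge I(u;y)+I(u;z)+I(u;v|z)\ge2+I(u;v|z).
\end{align*}
Also $I(v;z)+I(u;v|z)=I(v;uz)\ge I(v;u)\ge1$. Therefore $g(u)+g(v)\ge5/2$.
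Conversely, take the $4$-allocation with $a(u,v)=a(u,y)=a(u,z)=1$ and
$a(v,y)=2$. All its costs are at most $5$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
A vertex with at least two neighbors has demand $1$, so $\sq(G)\ge1$. Equality
holds for paths and cycles by Theorem~\ref{thm:general}. It holds for complete
multipartite graphs by the usual classical scheme: over a large enough binary
field, the $i$th class receives $r+\alpha_is$, with $r$ uniform and the
$\alpha_i$ distinct.

Suppose that $\sq(G)<5/4$ and $G$ is not complete multipartite. Then some
vertex $z$ is at distance at least $2$ from some edge. Choose the pair so that
this distance is minimal. It equals $2$, since otherwise the last edge of a
shortest path from $z$ would do better. Then $z$, the middle vertex of that
path and the two ends of the edge induce either $\Delta$ or a path on four
vertices. A scheme on $G$ restricts to every induced subgraph, so
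Lemma~\ref{lem:paw} excludes $\Delta$.

Thus the set $M$ of middle vertices of induced four-vertex paths is nonempty.
Let $x,u,v,y$ be any such path. The set $\{x,y\}$ is a fringe of $\{u,v\}$. A
further neighbor of $u$ or $v$ would be a second fringe, giving
$w(\{u,v\})\ge5/2$ and $\sq(G)\ge5/4$. So $u$ and $v$ have degree $2$. If $x$
has a neighbor $x'\ne u$, then $x',x,u,v$ is an induced path, and $x\in M$.
Hence all vertices of $M$ have degree $2$, and each of their neighbors is in
$M$ or is a leaf. Being connected, $G$ is a path or a cycle.
\end{IEEEproof}

\section{Quantum complexity of trees}\label{sec:trees}

Condition (\ref{eq:region}) is necessary by Lemma~\ref{lem:lower}, because
$g(v)\le q_v/k$. It is sufficient by Lemma~\ref{lem:scheme} and the lemma
below. To deduce $\sq(T)=\mu(T)$, take a subtree $X$ attaining $\mu(T)$, and
put $k=2|X|$ and $q_v=2w(X)=k\mu(T)$ for all $v$. These integers satisfy
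(\ref{eq:region}), and $k\le2n$. So the lemma yields all of
Theorem~\ref{thm:tree} except the running time.

\begin{lemma}\label{lem:tree}
Let $T$ be a tree on at least two vertices, let $k=2p$ be a positive even
integer, and let the integers $q_v$ satisfy {\rm(\ref{eq:region})}. Then $T$
has a $k$-allocation in which each vertex $v$ has cost at most $q_v$.
\end{lemma}
\begin{IEEEproof}
The cost of a vertex is not monotone in its values $a(v,u)$. We therefore
begin with a monotone requirement, and look for a $k$-allocation with
\begin{equation}\label{eq:relaxed}
p|D|+\sum_{u\in N(v)\setminus D}a(v,u)\le q_v
\end{equation}
for every vertex $v$ and every $D\subseteq N(v)$ with $|D|\le2$.

Choose a root, and let $C(v)$ be the set of children of $v$. Working upward
from the leaves, define
\begin{align*}
F(v,D)&=p|D|+\sum_{u\in C(v)\setminus D}t_u,\\
t_v&=\max\Big(0,\;k-q_v+\max_{D\subseteq C(v),\,|D|\le2}F(v,D)\Big).
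\end{align*}
Here $t_v$ is defined for non-root vertices, and $F(v,D)$ for all vertices and
all $D\subseteq N(v)$ with $|D|\le2$. We claim that always
\begin{equation}\label{eq:F}
F(v,D)\le q_v.
\end{equation}

To prove this we grow a subtree $X$ downward from $v$. Start with $X=\{v\}$
and $D_v=D$. Whenever $x$ is in $X$, add each child $u$ of $x$ with
$u\notin D_x$ and $t_u>0$, and let $D_u$ be a set attaining the inner maximum
in the definition of $t_u$. At the end each $D_x$ consists of at most two
neighbors of $x$ outside $X$, so $\sum_{x\in X}|D_x|\le\beta(X)$. For
$x\in X\setminus\{v\}$ we have
$$t_x=k-q_x+p|D_x|+\sum_{u\in C(x)\cap X}t_u.$$
Substituting these equations into one another gives
\begin{align*}
F(v,D)&=k(|X|-1)+p\sum_{x\in X}|D_x|-\sum_{x\in X\setminus\{v\}}q_x\\
&\le k\,w(X)-\sum_{x\in X\setminus\{v\}}q_x\le q_v,
\end{align*}
where the last step is (\ref{eq:region}). This proves (\ref{eq:F}).

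By (\ref{eq:F}) the integers $t_v$ lie between $0$ and $k$. For $v$ with
parent $v'$ put $a(v',v)=t_v$ and $a(v,v')=k-t_v$. If $v$ is the root or
$v'\in D$, the left side of (\ref{eq:relaxed}) is $F(v,D)$, and (\ref{eq:F})
applies. Otherwise it is $F(v,D)+k-t_v$, which is at most $q_v$ by the
definition of $t_v$. So (\ref{eq:relaxed}) holds.

We now adjust the allocation. For a vertex $v$ list the values $a(v,u)$ as
$a_1\le a_2\le\cdots$. Put $a^*=\min(a_2,p)$, or $a^*=p$ if $v$ is a leaf. If
$a_1<p$, raise this one value to $a^*$ and lower the opposite value on the
same edge by the same amount. This is done at all vertices simultaneously. The
two values of an edge cannot both be below $p$, so each edge is changed by at
most one of its ends. A lowered value remains at least $p$.

It remains to bound the new cost of $v$ in terms of the old values $a_i$. If
$a_1\ge p$, no value of $v$ has increased and all are still at least $p$. The
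cost is then at most $\sum_ia_i$, which is at most $q_v$ by
(\ref{eq:relaxed}) with $D=\emptyset$. If $a_1<p$, the smallest new value of
$v$ is $a^*$, and none of its other values has increased. So the cost is at
most
$$a^*+\sum_{i\ge2}a_i+(k-2a^*)=k-a^*+\sum_{i\ge2}a_i.$$
This equals $p+\sum_{i\ge2}a_i$ when $a^*=p$, and $2p+\sum_{i\ge3}a_i$ when
$a^*=a_2$. These are left sides of (\ref{eq:relaxed}) with $|D|=1$ and
$|D|=2$, so they are at most $q_v$.
\end{IEEEproof}

For an example, join three paths of length two at a common end, and take that
vertex as the root. Let $k=4$ and let all $q_v$ be $5$. Then $t=0$ at the
leaves and $t=1$ at the middle vertices. After the adjustment each outer edge
carries two Bell pairs. Each central edge carries one Bell pair and two bits
masked with the pad of the root. The load is $5/4$. It is optimal, since the
root together with one neighbor has demand $5/2$. Bell pairs alone give $3/2$
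on this tree, and the classical optimum is $5/3$.

\section{The possible values}\label{sec:values}

Here we prove Theorem~\ref{thm:values}. A single edge has $c=1$ and $\sq=1/2$,
in agreement with the theorem, so let $T$ have at least three vertices. Then
$\sq(T)=\mu(T)\ge1$.

Call a vertex $x$ of a subtree $X$ {\em inner} if $d_X(x)=0$ and {\em full} if
$d_X(x)\ge2$. Let $n_0$ and $n_2$ count the inner and the full vertices, and
let $n_1$ count the rest. Since $\beta(X)=n_1+2n_2$, we have
\begin{equation}\label{eq:ratio}
\frac{w(X)}{|X|}=2-\frac{1+n_0+n_1/2}{|X|}=\frac32-\frac{2+n_0-n_2}{2|X|}.
\end{equation}
Call $X$ {\em critical} if it is a smallest subtree attaining $\mu(T)$.

\begin{lemma}\label{lem:critical}
A critical subtree contains no leaf of $T$ and has $n_2\ge n_0+1$.
\end{lemma}
\begin{IEEEproof}
If $X$ is a single vertex, then $w(X)\ge1$ shows that it is full, and both
claims hold. Let $|X|\ge2$. If an edge of $X$ had no full end, deleting it
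would split $X$ into subtrees with $\beta(X_1)+\beta(X_2)=\beta(X)+2$. Then
$w(X_1)+w(X_2)=w(X)$, and one of the parts would also attain $\mu(T)$. So
every edge of $X$ has a full end.

A leaf of $T$ lying in $X$ would be inner, with a full neighbor. Removing it
would lower both $w(X)$ and $|X|$ by one. As $w(X)\ge|X|$, their ratio would
not decrease, against the choice of $X$.

Hence each inner vertex has at least two neighbors, all of them full. The
inner and full vertices thus span a nonempty forest with at least $2n_0$
edges, and $2n_0\le n_0+n_2-1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:values}\,(i)]
A core $X$ of size $c$ has $\beta(X)\ge c$, which gives
$\sq(T)\ge3/2-1/c$. If all its vertices are full, it gives
$\sq(T)\ge2-1/c$.

For the other direction let $X$ be critical. Delete one edge at each inner
vertex. This cuts $X$ into at most $n_0+1$ pieces, and every piece is a core.
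Therefore $|X|\le c(n_0+1)$.

We claim that this inequality is strict if $n_0>0$. Choose an inner vertex $x$
and a component $Z$ of $X-x$ with $|Z|$ as small as possible. Inner vertices
have at least two neighbors in $X$, so an inner vertex in $Z$ would yield a
smaller component. Thus $Z$ has none. It follows that $Z\cup\{x\}$ is a core,
and $|Z|\le c-1$. If at $x$ we delete the edge leading to $Z$, then $Z$ is one
of the pieces, and the claim follows.

Now (\ref{eq:ratio}) shows that $\sq(T)\le2-1/c$, with equality only if
$n_0=n_1=0$ and $|X|=c$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:values}\,(ii)]
By (\ref{eq:ratio}), $\sq(T)$ is rational and less than $2$. For a critical
$X$ the integer $2+n_0-n_2$ is at most $1$ by Lemma~\ref{lem:critical}. So
either $\sq(T)=3/2-1/(2|X|)$ or $\sq(T)\ge3/2$. We must show that all these
values occur.

For $m\ge1$ join $m+1$ paths of length two at a common end. The center with
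$m-1$ of its neighbors forms a subtree of ratio $3/2-1/(2m)$. Single vertices
have ratio at most $1$. In a critical subtree $X$ with $|X|\ge2$ only the
center can be full, so Lemma~\ref{lem:critical} gives $n_2=1$ and $n_0=0$.
Then $X$ misses all leaves and at least two neighbors of the center, whence
$|X|\le m$. By (\ref{eq:ratio}) this tree has quantum complexity
$3/2-1/(2m)$.

Next let $\theta\in(0,1/2]$ be rational. We construct a tree of quantum
complexity $2-\theta$. Choose a positive integer $N$ with $\theta N$ integral.
Put $B(0)=1$ and $B(i)=\lceil\theta i\rceil$ for $i\ge1$. Take a path
$v_1,\dots,v_N$, call $v_i$ {\em bare} if $B(i)=B(i-1)+1$, and attach two
leaves to each $v_i$ that is not bare. Neither $v_1$ nor $v_N$ is bare, and
there are $\theta N-1$ bare vertices. By (\ref{eq:ratio}) the whole path has
ratio $2-\theta$.

Consequently a critical subtree has at least two vertices, and by
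Lemma~\ref{lem:critical} it is $X=\{v_i,\dots,v_j\}$ with $i<j$. A bare vertex
contributes $1/2$ to $n_0+n_1/2$ if it is an end of $X$, and $1$ if it lies
between the ends. The other vertices of $X$ are full. With
$M(l)=(B(l-1)+B(l))/2$ this means
$$n_0+n_1/2=M(j)-M(i).$$
For $1\le l\le N$ we have
$$\theta l\le M(l)\le\theta(l-1)+1.$$
If $v_l$ is not bare, this follows from $M(l)=B(l)=B(l-1)$. If it is bare, it
follows from $M(l)=B(l-1)+1/2=B(l)-1/2$ and $\theta\le1/2$. Hence
$1+n_0+n_1/2\ge\theta(j-i+1)=\theta|X|$, and by (\ref{eq:ratio}) the ratio of
$X$ is at most $2-\theta$.
\end{IEEEproof}

\section{Algorithms}\label{sec:alg}

It remains to compute $\mu(T)$. We first test whether $h\ge\mu(T)$ for a given
rational $h$. Run the recursion of Lemma~\ref{lem:tree} with $k=2$, $p=1$ and
$q_v=2h$, and check (\ref{eq:F}) at every vertex. The proofs of (\ref{eq:F})
and (\ref{eq:relaxed}) did not use integrality. So the check succeeds if
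$h\ge\mu(T)$. Conversely, if it succeeds, we get nonnegative numbers with
$a(v,u)+a(u,v)=k$ that satisfy (\ref{eq:relaxed}). Given a subtree $X$, sum
(\ref{eq:relaxed}) over $v\in X$, taking for $D$ a set of $\min(2,d_X(v))$
outside neighbors. The sum yields (\ref{eq:region}), so $h\ge\mu(T)$.

The test takes $O(n)$ operations. Indeed, once we fix $|D|$ and whether $D$
contains the parent, $F(v,D)$ is largest when the children in $D$ are those
with the smallest values $t_u$. The number $\mu(T)$ is a fraction in $[1/2,2)$
with denominator at most $2n$, and distinct such fractions differ by at least
$1/(4n^2)$. After $O(\log n)$ bisection steps only one of them is left, and a
scan of the possible denominators finds it. This completes the proof of
Theorem~\ref{thm:tree}.

Finally, for an even $k$ the theorem shows that the least possible size of the
largest share is exactly $\lceil k\mu(T)\rceil$ qubits. One more run of the
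recursion with this value of $q_v$, followed by the adjustment step, produces
the allocation of such a scheme in $O(n)$ operations.

\end{document}
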